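\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[A Short Proof of the DRO Representation]{A Short Proof of the
Distributionally Robust Representation of Adaptive Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{BKZM} showed that adaptively regularized linear and logistic
regression are distributionally robust optimization (DRO) problems with a
Mahalanobis transport cost. Existing proofs either solve a dual problem or
design a worst-case distribution for each loss. We obtain both
representations from one tangent inequality. The point is that, after an
arbitrarily small perturbation of the data, the gradient of either risk has
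norm exactly one. We also show that the logistic representation needs the
unsquared cost used in the original proof, and fails for the squared cost in
the original statement.
\end{abstract}
\maketitle

\section{Introduction}

Given a loss $l$ and a sample $\{(X_i,Y_i)\}_{i=1}^n$ with empirical law
$P_n$, distributionally robust optimization (DRO) selects a parameter by
solving
\begin{equation}
\min_{\beta}\ \sup_{P:\,D_c(P,P_n)\le\delta}\E_P[l(X,Y,\beta)],
\label{DRO}
\end{equation}
where $D_c$ is the optimal transport discrepancy for a cost $c$. The main
result of \citet{BKZM}, their Theorem 1, concerns costs built from a
Mahalanobis norm $\|x\|_\Lambda=(x^T\Lambda x)^{1/2}$. For linear and for
logistic regression, it identifies \eqref{DRO} with empirical risk
minimization penalized by $\|\beta\|_{\Lambda^{-1}}$. Its proof invokes the
strong duality theorem of \citet{BKM} and then solves two dual problems, the
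second with the help of a lemma of \citet{SMK}. Duality is also the route of
\citet{SVR} for the squared loss.

\smallskip
The simplest proofs we know of avoid duality. They bound the worst-case risk
from above by a Lipschitz estimate, and from below by a construction suited to
the loss. For powers of the residual, \citet{MRVW}, who work with a max-sliced
ball, move each observation in proportion to its residual. Their result does
not cover the logistic loss, for which one sends a small mass far away; this
is carried out for general losses by \citet{Chu}. The elementary treatment of
\citet{CLT} covers both losses, with one theorem for transport exponent one
and another for larger exponents (their Theorems 3.2 and 3.3).

\smallskip
Our contribution is to replace these separate constructions by one argument,
the chain of inequalities \eqref{Chain}. Beyond the triangle inequality, it
uses only the tangent inequality for convex functions and the sharpness of
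H\"older's inequality. No perturbed risk has to be evaluated.

\smallskip
Several ingredients are not ours. The upper bound is the usual one, and the
reduction to a scalar score is developed in general by \citet{WLM}. The idea
of using a subgradient to show that a Lipschitz bound on a transport ball is
sharp comes from \citet{PPW} and \citet{Wozabal}, who obtain closed forms for
risk measures whose subgradients have constant norm. Applied at $P_n$, that
idea gives the wrong constant for the logistic loss. The step we add, and have
not seen used for this purpose, is to take the tangent at a nearby
distribution with unbounded support. A related remark appears in \citet{GCK}:
their variation of a loss equals its Lipschitz constant when the reference law
has full support.

\section{The Tangent Argument: Intuition and Interpretation}

Each of the two risks is a convex function of a random score $Z$, which is the
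residual in regression and the negative margin in classification. This
function is $1$-Lipschitz, on $L^2$ in the first case and on $L^1$ in the
second. The transport budget lets the adversary move $Z$ within a ball of some
radius $\rho$, so the adversary gains at most $\rho$. By convexity, the
adversary can gain at least $\rho$ times the norm of the gradient at $Z$. The
two bounds meet if that norm is one.

\smallskip
At the empirical distribution this can fail. The root mean squared error has
no gradient when the fit is perfect, and the logistic loss has slope less than
one at each of the finitely many observations. Both obstacles vanish once $Z$
is unbounded above. The adversary can arrange this at negligible cost by
adding a little exponential noise, and can then spend the remaining budget
along the gradient.

\section{Background on Optimal Transport and Dual Norms}

\subsection{Transport Discrepancies with Mahalanobis Costs}
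Let $\Lambda\in\R^{d\times d}$ be symmetric and positive definite. For
$p\in\{1,2\}$, define a cost on $\R^d\times\R$ by
\[
c_p\big((x,y),(x',y')\big)=
\begin{cases}
\|x-x'\|_\Lambda^p & \text{if } y=y',\\
\infty & \text{otherwise.}
\end{cases}
\]
The discrepancy $D_{c_p}(P,Q)$ is the infimum of $\E[c_p(U,V)]$ over all
couplings, that is, over all pairs of random vectors with $U\sim P$ and
$V\sim Q$.

\subsection{On Dual Norms}
We use two textbook facts. First, the Cauchy--Schwarz inequality for
$\Lambda^{1/2}u$ and $\Lambda^{-1/2}\beta$ gives
\begin{equation}
|u^T\beta|\le\|u\|_\Lambda\|\beta\|_{\Lambda^{-1}}.
\label{CS}
\end{equation}
The vector $v=\Lambda^{-1}\beta/\|\beta\|_{\Lambda^{-1}}$ (any
$\Lambda$-unit vector if $\beta=0$) satisfies
\begin{equation}
\|v\|_\Lambda=1,\qquad v^T\beta=\|\beta\|_{\Lambda^{-1}}.
\label{Direction}
\end{equation}
Second, write $\|\cdot\|_p$ for the $L^p$ norm of a real random variable, and
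let $(p,q)$ be $(2,2)$ or $(1,\infty)$. H\"older's inequality is sharp:
\begin{equation}
\sup_{\|W\|_p\le r}\E[GW]=r\qquad\text{whenever }\|G\|_q=1,\ r\ge0.
\label{Holder}
\end{equation}
To see this, take $W=rG$ if $p=2$. If $p=1$, take
$W=r\operatorname{sign}(G)1_A/\Pr(A)$ with $A=\{|G|>t\}$, and let
$t\uparrow1$.

\section{Mahalanobis Costs and Adaptive Regularization}

The representation holds for each $\beta$ separately. Its proof is given in
Appendix \ref{App}.

\begin{theorem}[DRO Representation of Adaptive Regularization]\label{Main}
Let $\Lambda$ be positive definite and $\delta\ge0$. For every
$\beta\in\R^d$,
\begin{multline}
\max_{P:\,D_{c_2}(P,P_n)\le\delta}\E_P^{1/2}\big[(Y-X^T\beta)^2\big]\\
=\Big(\frac1n\sum_{i=1}^n(Y_i-X_i^T\beta)^2\Big)^{1/2}
+\sqrt\delta\,\|\beta\|_{\Lambda^{-1}}.
\label{Linear}
\end{multline}
If all $Y_i\in\{-1,+1\}$, then also
\begin{multline}
\sup_{P:\,D_{c_1}(P,P_n)\le\delta}\E_P\big[\log(1+e^{-YX^T\beta})\big]\\
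=\frac1n\sum_{i=1}^n\log(1+e^{-Y_iX_i^T\beta})
+\delta\,\|\beta\|_{\Lambda^{-1}}.
\label{Logistic}
\end{multline}
In particular, minimizing either side of either identity over $\beta$ gives
the same optimal value and the same minimizers as minimizing the other side.
\end{theorem}

For $\delta>0$ the right-hand sides are continuous and coercive, so minimizers
exist. For diagonal $\Lambda$ the penalty is a multiple of
$(\sum_j\beta_j^2/\Lambda_{jj})^{1/2}$, which is of adaptive ridge type.

\smallskip
Theorem \ref{Main} is the result that the appendix of \citet{BKZM} derives.
Their printed statement differs from it in three places, each of which has to
be corrected. First, the residuals on the right of \eqref{Linear} are printed
with exponent $1/2$, a misprint for $2$.

\smallskip
Second, the logistic identity is stated for the cost $c_2$, although its proof
uses $c_1$. With $c_2$ it is false, even after minimizing over $\beta$. Take
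$n=d=1$, $\Lambda=\delta=1$ and $(X_1,Y_1)=(2,1)$. The function
$\ell(t)=\log(1+e^t)$ has $0\le\ell''\le1/4$, so
\[
\log2+t/2\le\ell(t)\le\log2+t/2+t^2/8.
\]
The regularized objective $\ell(-2\beta)+|\beta|$ is therefore at least
$\log2$ for all $\beta$. On the other hand, $D_{c_2}(P,P_n)\le1$ forces $Y=1$
and $\E_P[(X-2)^2]\le1$, whence $\E_P[X]\ge1$ and $\E_P[X^2]\le9$. At
$\beta=2/9$ the worst-case risk is then at most
$\log2-\beta/2+9\beta^2/8=\log2-1/18$. Since $\delta=1$, writing
$\sqrt\delta$ in the penalty would not help. \citet{WLM} prove a general
impossibility result of this kind.

\smallskip
Third, the supremum in \eqref{Logistic} is printed as a maximum, but it is not
attained when $\delta>0$ and $\beta\ne0$. Indeed, an optimal coupling exists
for any nonnegative lower semicontinuous cost on Euclidean space
\citep[Theorem 4.1]{Villani}. Couple $P_n$ optimally with a feasible $P$, and
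let $Z$ and $Z'$ be the respective values of $-YX^T\beta$. Since
$0<\ell'<1$, the gain $\E[\ell(Z')-\ell(Z)]$ is either zero or strictly less
than $\E|Z'-Z|$, which is at most $\delta\|\beta\|_{\Lambda^{-1}}$ by
\eqref{CS}. This remark is not used in the proof of Theorem \ref{Main}.

\section{Conclusion and Discussion}

The two representations have a common cause: a convex $1$-Lipschitz risk whose
gradient has norm one at points arbitrarily close to the data. The
simplification lies in proving them together. For least squares alone the
direct argument of \citet{MRVW} is already as short as ours, and it is what
ours becomes when the noise is omitted. The matrix $\Lambda$ enters only
through \eqref{CS} and \eqref{Direction}, so the same proof gives the known
versions of Theorem \ref{Main} for any norm and its dual, including the
square-root Lasso and $\ell_1$-penalized logistic regression.

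\begin{thebibliography}{99}

\bibitem[Blanchet et~al.(2019)]{BKM}
Blanchet, J., Kang, Y., and Murthy, K. (2019).
Robust Wasserstein profile inference and applications to machine learning.
\emph{Journal of Applied Probability}, 56:830--857. arXiv:1610.05627.

\bibitem[Blanchet et~al.(2017)]{BKZM}
Blanchet, J., Kang, Y., Zhang, F., and Murthy, K. (2017).
Data-driven optimal transport cost selection for distributionally robust
optimization. arXiv:1705.07152.

\bibitem[Chu(2026)]{Chu}
Chu, H. T. M. (2026).
Concave certificates: geometric framework for distributionally robust risk and
complexity analysis. arXiv:2601.01311.

\bibitem[Chu et~al.(2024)]{CLT}
Chu, H. T. M., Lin, M., and Toh, K.-C. (2024).
Wasserstein distributionally robust optimization and its tractable
regularization formulations. arXiv:2402.03942.

\bibitem[Gao et~al.(2024)]{GCK}
Gao, R., Chen, X., and Kleywegt, A. J. (2024).
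Wasserstein distributionally robust optimization and variation regularization.
\emph{Operations Research}, 72. arXiv:1712.06050.

\bibitem[Montiel~Olea et~al.(2022)]{MRVW}
Montiel Olea, J. L., Rush, C., Velez, A., and Wiesel, J. (2022).
The out-of-sample prediction error of the square-root-LASSO and related
estimators. arXiv:2211.07608.

\bibitem[Pflug et~al.(2012)]{PPW}
Pflug, G. Ch., Pichler, A., and Wozabal, D. (2012).
The $1/N$ investment strategy is optimal under high model ambiguity.
\emph{Journal of Banking \& Finance}, 36:410--417.

\bibitem[Shafieezadeh-Abadeh et~al.(2015)]{SMK}
Shafieezadeh-Abadeh, S., Mohajerin Esfahani, P., and Kuhn, D. (2015).
Distributionally robust logistic regression.
\emph{Advances in Neural Information Processing Systems}, 28.

\bibitem[Stefansson et~al.(2026)]{SVR}
Stefansson, E., V\"avinggren, D., and Ribeiro, A. H. (2026).
Distributionally robust linear regression through the lens of adversarial
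training. arXiv:2609.39449.

\bibitem[Villani(2009)]{Villani}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\bibitem[Wozabal(2014)]{Wozabal}
Wozabal, D. (2014).
Robustifying convex risk measures for linear portfolios: a nonparametric
approach. \emph{Operations Research}, 62:1302--1315.

\bibitem[Wu et~al.(2022)]{WLM}
Wu, Q., Li, J. Y.-M., and Mao, T. (2022).
On generalization and regularization via Wasserstein distributionally robust
optimization. arXiv:2212.05716.

\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{Main}}\label{App}

Let $F(Z)=\|Z\|_2$ if $p=2$, and $F(Z)=\E[\ell(Z)]$ if $p=1$, where
$\ell(t)=\log(1+e^t)$. The triangle inequality and the bound $|\ell'|\le1$
give, on any probability space,
\begin{equation}
|F(Z')-F(Z)|\le\|Z'-Z\|_p.
\label{Lip}
\end{equation}
The lemma below says that this estimate is sharp on balls.

\begin{lemma}\label{Ball}
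On $(0,1)$ with Lebesgue measure, for every bounded random variable $Z$ and
every $\rho\ge0$,
\[
\sup_{\|W\|_p\le\rho}F(Z+W)\ge F(Z)+\rho .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Ball}]
We may assume $\rho>0$. For $0<\epsilon<\rho$, let $Z_\epsilon$ be $Z$ plus an
exponential random variable of $L^p$ norm $\epsilon$. The gradient of $F$ at
$Z_\epsilon$ is
\[
G=Z_\epsilon/\|Z_\epsilon\|_2\quad(p=2),\qquad
G=1/(1+e^{-Z_\epsilon})\quad(p=1),
\]
and $\|G\|_q=1$ because $Z_\epsilon$ is essentially unbounded above. The
tangent inequality $F(Z_\epsilon+W)\ge F(Z_\epsilon)+\E[GW]$ holds by
Cauchy--Schwarz and by convexity of $\ell$, respectively. The ball of radius
$\rho$ about $Z$ contains the ball of radius $\rho-\epsilon$ about
$Z_\epsilon$, so \eqref{Holder} and \eqref{Lip} give
\begin{equation}
\begin{split}
\sup_{\|W\|_p\le\rho}F(Z+W)
&\ge F(Z_\epsilon)+\sup_{\|W\|_p\le\rho-\epsilon}\E[GW]\\
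&=F(Z_\epsilon)+\rho-\epsilon\ \ge\ F(Z)+\rho-2\epsilon .
\end{split}
\label{Chain}
\end{equation}
Let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Put $b=\|\beta\|_{\Lambda^{-1}}$ and $\rho=b\,\delta^{1/p}$. Define the score
of $(x,y)$ to be $y-x^T\beta$ if $p=2$ and $-yx^T\beta$ if $p=1$, and let $Z$
be the score of $(X,Y)\sim P_n$. Both identities assert that the worst-case
value of $F$ at the score is $F(Z)+\rho$.

For the upper bound, couple $(X,Y)$ with $(X',Y')\sim P$ at finite cost. Then
$Y'=Y$ almost surely, so by \eqref{Lip} and \eqref{CS} the score $Z'$ of
$(X',Y')$ satisfies
\[
F(Z')\le F(Z)+b\,\big(\E\|X'-X\|_\Lambda^p\big)^{1/p}.
\]
The left side depends only on $P$. Taking the infimum over couplings gives
$F(Z')\le F(Z)+\rho$ for every feasible $P$.

For the lower bound, realize $(X,Y)$ on $(0,1)$ and take $v$ from
\eqref{Direction}. Given $W$ with $\|W\|_p\le\delta^{1/p}$, move $X$ to $X-Wv$
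if $p=2$ and to $X-YWv$ if $p=1$. This costs $\E|W|^p\le\delta$ and changes
the score to $Z+bW$. As $bW$ ranges over the whole $L^p$ ball of radius
$\rho$, Lemma \ref{Ball} gives the matching bound.

Finally, the supremum is a maximum for $p=2$: write $Z=\|Z\|_2\,G$ with
$\|G\|_2=1$, and take $W=\sqrt\delta\,G$.
\end{proof}

\end{document}
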